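# Group Sizes Determine the Approximability of Submodular Maximization with Group Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well a non-monotone submodular function can be maximized under group equality, which requires the numbers of items chosen from any two groups to differ by at most $\alpha$. Tang and Yuan introduced the problem and obtained a ratio of about $0.046$. We show that the best possible ratio is governed by the disparity of the group sizes. For exact equality and large groups it is
$$\frac14\Big(1+\frac{k_{\min}}{k_{\max}}\Big),$$
where $k_{\min}$ and $k_{\max}$ are the smallest and largest group sizes. Beating this ratio by a constant takes exponentially many value queries in $k_{\min}$, whatever the number and sizes of the other groups. We give an algorithm that attains it up to $O(1/k_{\min})$. In an explicit range of $\alpha$, the optimal ratio is multiplied by exactly $1+\alpha/k_{\min}$. The lower bound also applies to the adaptive and cardinality-constrained versions of the problem.

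## 1. Introduction

Many selection tasks, such as seeding a social network or filling the carousels of a recommender system, have a submodular utility and a ground set that is divided into groups. Tang and Yuan (2024) proposed *group equality* as a fairness requirement for these tasks: all groups receive the same number of places, up to a tolerance $\alpha$. For monotone utilities they obtained the optimal ratio $1-1/e$. For non-monotone utilities their best general ratio is $1/(8e)-o(1)$, and their only negative result is NP-hardness. We determine how far the non-monotone ratio can be improved.

Unlike proportional notions of fairness, group equality ignores the sizes of the groups. A feasible set may therefore contain most of a small group and little of a large one. This turns out to be the source of the difficulty. For $\alpha=0$, the optimal ratio is $1/2$ when the sizes are equal, as if there were no constraint. It is $3/8$ when the largest group is twice the smallest, and it tends to $1/4$ as the disparity grows.

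### 1.1. Our Contributions

Throughout, let
$$K=k_{\min},\qquad L=k_{\max},\qquad q=\frac KL,\qquad \tau=\frac\alpha K,\qquad \rho=\frac{(1+\tau)(1+q)}4 .$$
Table 1 lists the results.

- We first prove a lower bound for every list of group sizes and every $\alpha$. Exceeding the ratio $\min\{\rho,1/2\}$ by a constant requires $e^{\Omega(K)}$ value queries (Theorem 1).
- We then match this bound whenever $\tau\le q(1-q)/3$, and in particular for $\alpha=0$ (Theorem 2). The output always satisfies the constraint exactly. Up to a constant factor, this is the longest range of $\tau$ on which $\rho$ can be attained (Remark 2).
- Finally, we settle two regions with larger tolerance (Theorems 3 and 4).

| Region | Achievable | Cannot be exceeded | Sections |
|---|---|---|---|
| $\alpha=0$ | $(1+q)/4$ | $(1+q)/4$ | 3, 4 |
| $\tau\le q(1-q)/3$ | $\rho$ | $\rho$ | 3, 4 |
| $\tau\le 7/25$, worst case over $q$ | $(1+\tau)/4$ | $(1+\tau)/4$ | 3, 5 |
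| $\alpha\ge (L-K)/2$ | $1/2$ | $1/2$ | 3, 5 |
| all | $(1+q)/4$ | $\min\{\rho,1/2\}$ | 3, 4 |

*Table 1. Approximation ratios, omitting terms that vanish as $K\to\infty$.*

The bounds match only asymptotically in $K$. We do not determine the optimal ratio for bounded $K$, for the remaining values of $\alpha$, or for adaptive policies.

### 1.2. Additional Related Works

El Halabi et al. (2024) study prescribed lower and upper quotas. Their ratios for non-monotone utilities vanish, necessarily, when the quotas force almost all of one group and allow almost none of another. For continuous maximization over a convex set containing the origin, Du (2022) obtained the ratio $1/4$, and Mualem and Feldman (2023) proved it optimal for general convex sets. Du's algorithm applies to the relaxation of our problem, and $1/4$ is the limit of our formula as $q,\tau\to0$.

The other endpoint, $1/2$, is the optimal unconstrained ratio (Feige et al. 2011, Buchbinder et al. 2015). When a group is empty, group equality becomes a partition matroid, for which Feldman and Kuhnle (2026) prove a hardness of $8/17$. Our hard instance follows the symmetry gap method of Vondrák (2013). It adapts his directed cut example, which Mualem and Feldman also use, and his idea of a slowly varying cutoff.

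Our algorithm bounds the approximation error by a linear function of the unknown optimum and then runs online gradient ascent (Zinkevich 2003). This is the linearization framework of Pedramfar and Aggarwal (2024). Aggarwal and Lu (2026a,b) and Aggarwal and Du (2026) develop it for down-closed sets, using coordinatewise maps that include linear-fractional ones. They reach $2\sqrt3-3$ in general, and $1/2$ when the set contains $\frac12\mathbf 1$.

Our Lemma 3 is an inequality of that kind, proved by reweighting the double greedy analysis of Buchbinder et al. (2014, 2015). We do not claim this technique as new. The down-closed results do not apply here, however. Our polytope is not down-closed, and for $\alpha=0$ and $q<1$ it contains no positive multiple of $\mathbf 1$. The main new step is Lemma 6, which combines two opposite double greedy passes to analyze an affine map that preserves group equality.

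## 2. Preliminaries and Problem Statement

A set $V$ of $n$ items is split into $m\ge2$ groups $V_1,\dots,V_m$ of sizes $k_1,\dots,k_m$. We assume $K\ge5$. A non-negative submodular function $f$ on $V$ is given by a value oracle, which accepts infeasible sets too. For an integer $\alpha\ge0$, the problem is

> **P.0** $\quad\max f(S)\quad$ subject to $\quad|S\cap V_i|-|S\cap V_j|\le\alpha$ for all $i,j$.

Let $OPT$ be an optimal set. Write $x(V_i)=\sum_{e\in V_i}x_e$ and
$$\mathcal P=\{x\in[0,1]^V:\ x(V_i)-x(V_j)\le\alpha\text{ for all }i,j\}.$$

Products of vectors are coordinatewise. The multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each item $e$ independently with probability $x_e$. We use three standard facts:

- Each derivative $\partial_eF$ is non-increasing in $x$ and does not depend on $x_e$.
- $F$ is convex in every direction $\mathbf 1_e-\mathbf 1_{e'}$.
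- For $x\le y$ in $[0,1]^V$, the map $r\mapsto F(x+(y-x)r)$ is again the multilinear extension of a non-negative submodular function.

All proofs are in the Appendix.

## 3. A Lower Bound for All Group Sizes

### 3.1. Instance Design

We hide a directed cut from a large group to a small group. The optimum takes the hidden tails and omits the hidden heads. An algorithm that cannot find them gains from filling the large group and loses from filling the small one, and group equality forces it to do both. The following cutoff does the hiding.

**Lemma 1.** *For every $\eta>0$ there are $\xi>0$ and a $C^2$ function $J(s,t)=st\,\chi(s^2+t^2)$ on $\mathbb R^2$, with $0\le\chi\le1$, such that $J(1,1)=1$, $J=0$ on $[-\xi,\xi]^2$, and everywhere*
$$|J_{ss}|\le\eta,\qquad |J_{tt}|\le\eta,\qquad -\eta\le J_{st}\le1+\eta .$$

Fix $\lambda\in(0,1/2]$ and $0<\eta\le\lambda^2$. The instance is built in three steps.

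1. Take a group $B$, a subset $A$ of another group with $|A|\ge K$, and an integer $0\le z\le K$, such that
$$\kappa_A=\frac{z+\alpha}{|A|}\quad\text{and}\quad\kappa_B=1-\frac z{|B|}\quad\text{both lie in }[\lambda,1-\lambda].\tag{1}$$
2. Draw uniformly random subsets $X\subseteq A$ and $Y\subseteq B$ of sizes $\kappa_A|A|$ and $\kappa_B|B|$. For $S\subseteq V$ put
$$x=\frac{|S\cap A|}{|A|},\qquad s=\frac{|S\cap X|}{|X|}-\frac{|S\cap(A\setminus X)|}{|A\setminus X|},$$
$$y=\frac{|B\setminus S|}{|B|},\qquad t=\frac{|Y\setminus S|}{|Y|}-\frac{|(B\setminus Y)\setminus S|}{|B\setminus Y|}.$$
3. With $\gamma=\min\{\kappa_A(1-\kappa_B),\ \kappa_B(1-\kappa_A)\}$, define
$$g(S)=xy+\frac{\eta}{\lambda^2}\big(x(1-x)+y(1-y)\big),\qquad f_{X,Y}(S)=g(S)+\frac{\gamma}{1+\eta}J(s,t).$$

### 3.2. Hardness Analysis

The function $g$ does not depend on $(X,Y)$. With high probability, it is all that an algorithm sees.

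**Lemma 2.** *Each $f_{X,Y}$ is non-negative and submodular. Moreover, for every $\lambda$ and $\varepsilon>0$ there are $\eta,\delta>0$ and $K_0$ with the following property. If $K\ge K_0$ and (1) holds, no randomized algorithm with at most $e^{\delta K}$ queries achieves, on all functions $f_{X,Y}$, an expected ratio above*
$$\frac{(|B|+\alpha)^2}{4|A||B|\min\{\kappa_A,\kappa_B\}}+\varepsilon .$$

The bound is strongest when $\kappa_A=\kappa_B$. For $\alpha=0$ and the two extreme groups, this happens at $z=KL/(K+L)$.

**Theorem 1.** *For every $\varepsilon>0$ there are $\delta>0$ and $K_0$ such that the following holds for all group sizes with $K\ge K_0$ and all $\alpha$. If a randomized algorithm makes at most $e^{\delta K}$ value queries and returns a feasible set $S$, then some non-negative submodular $f$ with $f(OPT)>0$ has*
$$\mathbb E[f(S)]\le\big(\min\{\rho,1/2\}+\varepsilon\big)f(OPT).$$

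**Remark 1.** The query bound is superpolynomial whenever $K/\log n\to\infty$. It also holds for the adaptive and cardinality-constrained problems of Tang and Yuan (2024). Indeed, P.0 is their special case in which each item has one possible state and the cardinality bound is $n$.

## 4. A Matching Algorithm

### 4.1. Algorithm Design

Let $\tau_0=\min\{\tau,\ q(1-q)/3\}$, and set
$$b=\frac{1+\tau_0}{2(1+q)},\qquad a=q^2b,\qquad \rho_0=\frac{b(1+q)^2}2=\frac{(1+\tau_0)(1+q)}4 .$$
The algorithm maintains an estimate $p\in\mathcal P$ of the optimum. It converts $p$ into the fractional solution
$$v_e(p)=\frac{p_e}2+\max\Big\{a,\ \Big(\frac12-b\Big)\frac K{k_i}\Big\}\qquad(e\in V_i).\tag{2}$$
For $\alpha=0$, this halves $p$ and spreads the same additional mass over every group. The property of (2) that we need is the following.

**Definition 1.** A *$\beta$-rule* assigns to each $p\in\mathcal P$ a point $v(p)\in\mathcal P\cap[0,3/4]^V$, computed without queries, and a vector $G(p)$, such that
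$$F(v(p))\ge\beta F(o)-\langle G(p),\,o-p\rangle\qquad\text{for all }o\in\{0,1\}^V .\tag{3}$$
We also require an unbiased estimate of $G(p)$ that uses $O(n)$ queries and whose coordinates are at most $\max_Sf(S)$ in absolute value.

Let $U=f(\emptyset)+\sum_ef(\{e\})$ and $T=\lceil9n^4/\varepsilon^2\rceil$. We assume $U>0$, since otherwise $f=0$. Given a rule, the algorithm has three phases.

1. **Learning.** Start from $p^1=0$. For $j=1,\dots,T$, draw an estimate $\hat G^j$ of $G(p^j)$, and let $p^{j+1}$ be the Euclidean projection of $p^j+\hat G^j/(U\sqrt T)$ onto $\mathcal P$. Set $v=v(p^j)$ for a uniformly random $j\le T$.
2. **Padding.** Let $\ell=\lceil\min_iv(V_i)\rceil$. In each group with $v(V_i)<\ell$, replace every $v_e$ by $v_e+(1-v_e)\frac{\ell-v(V_i)}{k_i-v(V_i)}$.
3. **Rounding.** Apply randomized pipage rounding (Calinescu et al. 2011) inside each group. That is, while a group has two fractional coordinates, shift mass between them with mean zero so that one becomes integral. Round the remaining fractional coordinates independently.

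### 4.2. Performance Analysis

We first analyze one double greedy pass (Lemma 3). We then combine two passes to show that (2) is a $\rho_0$-rule (Lemmas 4–6). Finally, we show that any rule gives an algorithm (Lemma 7).

**Lemma 3.** *Let $\Phi$ be the multilinear extension of a non-negative submodular function. Let $\mu>0$, $\sigma\ge0$ and $p,r\in[0,1]^V$.*

*(a) If $\dfrac{\sigma p_e}{\mu+\sigma p_e}\le r_e\le1-\mu-\sigma(1-p_e)$ for all $e$, then there is a vector $G$ with*
$$\Phi(r)\ge\mu\Phi(0)+\sigma\Phi(o)-\langle G,o-p\rangle\qquad\text{for all }o\in\{0,1\}^V.$$

*(b) If $\mu+\sigma p_e\le r_e\le\dfrac{\mu}{\mu+\sigma(1-p_e)}$ for all $e$, then the same holds with $\Phi(\mathbf 1)$ in place of $\Phi(0)$.*

*In both cases, $G_e$ is $\sigma$ times a convex combination of two values of $\partial_e\Phi$. The weights and evaluation points are computed from $p,r,\mu,\sigma$ alone. If $(\mu+\sigma/2)^2\le\mu$, both intervals are non-empty for every $p_e\in[0,1]$.*

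The two passes compare $v$ with two different scaled copies of the optimum. The next lemma lets us add these comparisons item by item.

**Lemma 4.** *For every $O\subseteq V$ there are non-negative numbers $\phi_0$ and $(\phi_e)_{e\in O}$, with total $f(O)$, such that $F(x\mathbf 1_O)\ge\phi_0+\sum_{e\in O}\phi_ex_e$ for all $x\in[0,1]^V$.*

The passes use the parameters
$$\kappa=2qb,\quad c=\frac54\Big(\frac12-\rho_0\Big),\quad \mu=b-\frac{c\kappa^2}2,\quad\sigma=\frac12-c(1-b-\kappa),\quad\theta=\frac1{(1+c/2)^2}.\tag{4}$$

**Lemma 5.** *The parameters in (4) satisfy:*

1. *$a+b\le1/2$, $\ 0\le c\le5/16$ and $1/4\le\mu\le b$;*
2. *$\theta\sigma\ge\rho_0$;*
3. *$\sigma\le1/2$ and $(\mu+\sigma/2)^2\le\mu$.*

**Lemma 6.** *The map (2), together with a suitable $G$, is a $\rho_0$-rule.*

**Lemma 7.** *Given a $\beta$-rule, the algorithm makes $O(n^5/\varepsilon^2)$ queries and always returns a feasible set $S$. It satisfies $\mathbb E[f(S)]\ge(1-4/K)(\beta-\varepsilon)f(OPT)$.*

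Lemmas 6 and 7 give the main theorem of this section.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and every $\alpha$, the algorithm with the map (2) makes $O(n^5/\varepsilon^2)$ queries and returns a feasible set $S$ with*
$$\mathbb E[f(S)]\ge\Big(1-\frac4K\Big)(\rho_0-\varepsilon)f(OPT).$$
*We always have $\rho_0\ge(1+q)/4$. If $\tau\le q(1-q)/3$, then $\rho_0=\rho$, which matches Theorem 1.*

**Remark 2.** Some restriction on $\tau$ is necessary. If $\tau>(1-q)/(1+q)$, then $\rho>1/2$, so $\rho$ cannot be attained. Now suppose $q<\tau\le(1-q)/(1+q)$, and let a third group have size $k=(1+\zeta)K$ for a small constant $\zeta>0$. Apply Lemma 2 with this group as $B$, a largest group as $A$, and $z=\lfloor k(L-\alpha)/(k+L)\rfloor\le K$. The resulting bound is $(1+\alpha/k)(1+k/L)/4+o(1)$. This is below $\rho$, because the derivative of the main term at $k=K$ is $(q-\tau)/(4K)<0$. Hence $\rho$ can be attained for all group sizes with a given $q$ only if $\tau\le\min\{q,\frac{1-q}{1+q}\}\le2q(1-q)$.

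## 5. Extension to Larger Tolerances

In two further regions, a single pass of Lemma 3 suffices.

**Theorem 3.** *If $\tau\le7/25$, there is a $\frac{1+\tau}4$-rule. Hence the ratio $(1-\frac4K)(\frac{1+\tau}4-\varepsilon)$ is achievable with $O(n^5/\varepsilon^2)$ queries.*

Theorem 1 matches this ratio as $q\to0$. So on this range, $(1+\tau)/4$ is the optimal ratio in the worst case over the group sizes.

**Theorem 4.** *If $\alpha\ge(L-K)/2$, there is a $\frac12$-rule. Hence the ratio $(1-\frac4K)(\frac12-\varepsilon)$ is achievable with $O(n^5/\varepsilon^2)$ queries.*

Theorem 1 matches this ratio for all group sizes.

## References

Aggarwal, V., D. Du. 2026. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

Aggarwal, V., Y. Lu. 2026a. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145.

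Aggarwal, V., Y. Lu. 2026b. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. *SODA*.

Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2015. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.* 44.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40.

Du, D. 2022. Lyapunov function approach for approximation algorithm design and analysis: with applications in submodular maximization. arXiv preprint.

El Halabi, M., J. Tarnawski, A. Norouzi-Fard, T.-D. Vuong. 2024. Fairness in submodular maximization over a matroid constraint. *AISTATS*. arXiv:2312.14299.

Feige, U., V. Mirrokni, J. Vondrák. 2011. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.

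Feldman, M., A. Kuhnle. 2026. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Mualem, L., M. Feldman. 2023. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*. arXiv:2210.05965.

Pedramfar, M., V. Aggarwal. 2024. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. *NeurIPS*.

Tang, S., J. Yuan. 2024. Group equality in adaptive submodular maximization. *INFORMS J. Comput.* arXiv:2207.03364.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

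## Appendix: Missing Proofs

### A.1. Proof of Lemma 1

Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\Lambda\ge1$, let $\chi(u)=\psi(\Lambda^{-1}\ln u)$ and $\chi(0)=0$. Then $\chi=0$ on $[0,e^{-\Lambda}]$ and $\chi(2)=1$. Both $|u\chi'(u)|$ and $|u^2\chi''(u)|$ are $O(1/\Lambda)$, uniformly in $u$. With $u=s^2+t^2$,
$$J_{ss}=6st\chi'+4s^3t\chi'',\qquad J_{st}=\chi+2u\chi'+4s^2t^2\chi'',$$
and $J_{tt}$ is symmetric to $J_{ss}$. So $J_{ss}$, $J_{tt}$ and $J_{st}-\chi$ are all uniformly $O(1/\Lambda)$. Take $\Lambda$ large and $2\xi^2=e^{-\Lambda}$. $\Box$

### A.2. Proof of Lemma 2

Write $f=f_{X,Y}$ and $\gamma'=\gamma/(1+\eta)\le1$.

*Non-negativity.* This is clear if $st\ge0$. If $s>0>t$, then $x\ge\kappa_As$ and $y\ge(1-\kappa_B)|t|$. If $t>0>s$, then $x\ge(1-\kappa_A)|s|$ and $y\ge\kappa_Bt$. In both cases $xy\ge\gamma|st|\ge\gamma'|J(s,t)|$.

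*Submodularity.* The quantities $x,y,s,t$ are affine in $\mathbf 1_S$, so $f$ extends to a $C^2$ function on $\mathbb R^V$. It suffices to show that the mixed second derivatives are non-positive. Let $h_e$ equal
$$\frac1{\kappa_A},\quad-\frac1{1-\kappa_A},\quad\frac1{\kappa_B},\quad-\frac1{1-\kappa_B}$$
on $X$, $A\setminus X$, $Y$, $B\setminus Y$, respectively. Then $|h_e|\le1/\lambda$.

For $e,e'\in A$, the mixed derivative is $(\gamma'h_eh_{e'}J_{ss}-2\eta/\lambda^2)/|A|^2\le0$. The case $e,e'\in B$ is the same, with $J_{tt}$. For $e\in A$ and $e'\in B$, it is
$$-\frac{1+\gamma'h_eh_{e'}J_{st}}{|A||B|}.$$
If $h_eh_{e'}>0$, then $\gamma'h_eh_{e'}J_{st}\ge-\eta/\lambda^2\ge-1$. If $h_eh_{e'}<0$, then $\gamma|h_eh_{e'}|\le1$ and $J_{st}\le1+\eta$, so this term is again at least $-1$. Items outside $A\cup B$ do not affect $f$.

*The optimum.* Take $X$, $B\setminus Y$, and $z$ items from each remaining group. The group counts are $z+\alpha,z,\dots,z$, so this set is feasible. It has $x=\kappa_A$, $y=\kappa_B$ and $s=t=1$. Therefore
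$$f(OPT)\ge\frac{\kappa_A\kappa_B+\gamma}{1+\eta}=\frac{\min\{\kappa_A,\kappa_B\}}{1+\eta}.\tag{5}$$

*Feasible sets under $g$.* Let $S$ be feasible and $\ell=|S\cap B|$. Then $xy\le(\ell+\alpha)(|B|-\ell)/(|A||B|)$. By the AM–GM inequality,
$$g(S)\le\Gamma+\frac{\eta}{2\lambda^2},\qquad\text{where }\Gamma=\min\Big\{1,\frac{(|B|+\alpha)^2}{4|A||B|}\Big\}.\tag{6}$$

*Indistinguishability.* Fix any $S\subseteq V$. We have $s=(|S\cap X|/|X|-x)/(1-\kappa_A)$ and $|X|\ge\lambda K$. By Hoeffding (1963), the mean of $N$ values in $[0,1]$ sampled without replacement deviates from its expectation by more than $d$ with probability at most $2e^{-2Nd^2}$. With $\delta=\lambda^3\xi^2$, this gives $\Pr[|s|>\xi]\le2e^{-2\delta K}$. The same bound holds for $t$. Hence $\Pr[f(S)\ne g(S)]\le4e^{-2\delta K}$.

Fix the random bits of the algorithm and run it on $g$. Its queries and its output are at most $e^{\delta K}+1$ sets, none of which depends on $(X,Y)$. With probability at least $1-8e^{-\delta K}$, the functions $f$ and $g$ agree on all of them. In that event the run on $f$ is identical, and the value of its output is bounded by (6).

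Since $f\le3$, the expected output value is at most $\Gamma+\eta/(2\lambda^2)+24e^{-\delta K}$. By averaging, this bound holds for some fixed $(X,Y)$. Divide by (5), and use $\Gamma\le1$ and $\min\{\kappa_A,\kappa_B\}\ge\lambda$. The claim follows by taking first $\eta$ small and then $K_0$ large, in terms of $\lambda$ and $\varepsilon$ only. $\Box$

### A.3. Proof of Theorem 1

Suppose first that $\rho\ge1/2$. Feige et al. (2011) prove that, for every fixed $\varepsilon>0$, a randomized $(1/2+\varepsilon)$-approximation for unconstrained non-negative submodular maximization on $K$ items needs $e^{\Omega(K)}$ value queries. Place such an instance on a smallest group, and let $f$ ignore all other items. Every subset of that group extends to a feasible set, so the bound carries over.

Now suppose that $\rho<1/2$, and assume $\varepsilon\le1/4$. Then $\alpha<K(L-K)/(L+K)$, so $\alpha<K$ and $\alpha<(L-K)/2$. Let $B$ be a smallest group. Let $A$ consist of $L'=\min\{L,\lceil K/\varepsilon\rceil\}$ items of a largest group. Put
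$$\kappa_*=\frac{K+\alpha}{K+L'}\in\Big[\frac\varepsilon2,\frac12\Big],\qquad z=\lfloor(1-\kappa_*)K\rfloor .$$
Since $(1-\kappa_*)K+\alpha=\kappa_*L'$, both $\kappa_A$ and $\kappa_B$ are within $1/K$ of $\kappa_*$. Thus (1) holds with $\lambda=\varepsilon/4$ for large $K$. Lemma 2, with error $\varepsilon/4$, bounds the ratio by
$$\frac{(K+\alpha)^2}{4KL'(\kappa_*-1/K)}+\frac\varepsilon4=\frac{(1+\tau)(1+K/L')}4\cdot\frac{\kappa_*}{\kappa_*-1/K}+\frac\varepsilon4 .$$
We have $K/L'\le q+\varepsilon$ and $\tau<1$, so the first factor is at most $\rho+\varepsilon/2$. The whole expression is at most $\rho+\varepsilon$ once $K$ is large in terms of $\varepsilon$. $\Box$

### A.4. Proof of Lemma 3

(a) Since $r_e\le1-\mu<1$, we can define $\omega_e$ by
$$(\mu+\sigma+\omega_e)r_e=\omega_e+\sigma p_e .\tag{7}$$
The lower bound on $r_e$ gives $\omega_e\ge0$, and the upper bound gives $\omega_e\le1-\mu-\sigma$. Number the items so that $\omega_1\le\dots\le\omega_n$, and put $\omega_0=0$.

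For $0\le j\le n$, let $x^j$, $y^j$ and $o^j$ agree with $r$ on the first $j$ coordinates. On the other coordinates, let them agree with $0$, $\mathbf 1$ and $o$, respectively. Put
$$d_j=\partial_j\Phi(x^{j-1}),\qquad d'_j=\partial_j\Phi(y^{j-1}),\qquad G_j=\sigma\big((1-r_j)d_j+r_jd'_j\big).$$
None of these three numbers depends on $o$. Since $x^{j-1}\le o^{j-1}\le y^{j-1}$, we have $d'_j\le\partial_j\Phi(o^{j-1})\le d_j$. Multilinearity gives
$$\Phi(x^j)-\Phi(x^{j-1})=r_jd_j,\qquad\Phi(y^j)-\Phi(y^{j-1})=-(1-r_j)d'_j,$$
$$\Phi(o^j)-\Phi(o^{j-1})\ge(1-o_j)r_jd'_j-o_j(1-r_j)d_j .$$

Add these three relations with weights $\mu$, $\omega_j$ and $\sigma$. The right side of the sum is
$$\big[\mu r_j-\sigma p_j(1-r_j)\big]d_j+\big[\sigma(1-p_j)r_j-\omega_j(1-r_j)\big]d'_j-G_j(o_j-p_j).$$
The first bracket is non-negative by the lower bound on $r_j$. The two brackets sum to zero by (7). As $d_j\ge d'_j$, the right side is at least $-G_j(o_j-p_j)$. Summing over $j$ yields
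$$\mu\big(\Phi(r)-\Phi(0)\big)+\sigma\big(\Phi(r)-\Phi(o)\big)+\sum_j\omega_j\big(\Phi(y^j)-\Phi(y^{j-1})\big)\ge-\langle G,o-p\rangle .$$
The last sum equals $\omega_n\Phi(r)-\sum_j(\omega_j-\omega_{j-1})\Phi(y^{j-1})$. By the ordering and $\Phi\ge0$, it is at most $(1-\mu-\sigma)\Phi(r)$. This proves (a).

(b) Apply (a) to the function $x\mapsto\Phi(\mathbf 1-x)$ and the vectors $\mathbf 1-p$, $\mathbf 1-r$, $\mathbf 1-o$.

Finally, each interval is non-empty exactly when $(\mu+\sigma p_e)(\mu+\sigma(1-p_e))\le\mu$. This product is at most $(\mu+\sigma/2)^2$. $\Box$

### A.5. Proof of Lemma 4

For $S\subseteq O$, let $\bar f(S)=\min\{f(R):S\subseteq R\subseteq O\}$. This function is non-negative and monotone, with $\bar f\le f$ and $\bar f(O)=f(O)$. It is also submodular. Indeed, if $R$ and $R'$ attain the minima for $S$ and $S'$, then
$$\bar f(S)+\bar f(S')\ge f(R\cup R')+f(R\cap R')\ge\bar f(S\cup S')+\bar f(S\cap S').$$
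Order $O$ arbitrarily. Let $\phi_0=\bar f(\emptyset)$, and let $\phi_e$ be the marginal value under $\bar f$ of $e$ on top of its predecessors. These numbers are non-negative and sum to $f(O)$. Submodularity gives $f(S)\ge\bar f(S)\ge\phi_0+\sum_{e\in S}\phi_e$ for all $S\subseteq O$. Taking expectations proves the lemma. $\Box$

### A.6. Proof of Lemma 5

Let $\Delta=1/2-\rho_0$ and $N=1-b-\kappa$, so that $c=5\Delta/4$ and $\sigma=1/2-cN$. Substitution gives
$$\Delta=\frac{1-q-\tau_0(1+q)}4,\qquad b-\frac14=\frac{1-q+2\tau_0}{4(1+q)},\qquad N=\frac{1-\tau_0(1+2q)}{2(1+q)}.\tag{8}$$

*Part 1.* The inequality $a+b\le1/2$ is equivalent to $\tau_0(1+q^2)\le q(1-q)$, which holds. Since $2q\le(1+q)^2/2\le1+q^2$, we get $\kappa\le\rho_0\le a+b\le1/2$. Hence $0\le c\le5(1-q)/16$. Also $c\kappa^2/2\le(1-q)/8\le b-1/4$, so $1/4\le\mu\le b$.

*Part 2.* We have
$$\rho_0+N=1-\frac{b(1+2q-q^2)}2\le1-\frac{b(1+q)}2\le\frac34,\qquad\frac{\rho_0c}4\le\frac5{128}<\frac1{20}.$$
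Therefore
$$\rho_0(1+c/2)^2+cN=\rho_0+c\big(\rho_0+N+\rho_0c/4\big)\le\rho_0+\frac{4c}5=\frac12 .$$
This says that $\rho_0/\theta\le\sigma$.

*Part 3.* Note that $q(1-q)(1+2q)=q(1-q)+2q^2(1-q)\le\frac14+\frac8{27}<\frac35$. By (8) and $\tau_0\le q(1-q)/3$, we get $N\ge\frac2{5(1+q)}$, and then
$$cN\ge\frac{(1-q)\big(1-q(1+q)/3\big)}{8(1+q)},\qquad2\Big(b-\frac14\Big)^2\le\frac{(1-q)^2(1+2q/3)^2}{8(1+q)^2}.$$
The first fraction is at least the second, because
$$(1+q)\Big(1-\frac{q(1+q)}3\Big)-(1-q)\Big(1+\frac{2q}3\Big)^2=\frac q3+\frac{2q^2}9+\frac{q^3}9\ge0 .$$
By Part 1, $0\le\sqrt\mu-\frac12\le\mu-\frac14\le b-\frac14$. Hence
$$\sigma=\frac12-cN\le\frac12-2\Big(\sqrt\mu-\frac12\Big)^2=2\sqrt\mu-2\mu .$$
Since $\sigma>0$ by Part 2, both claims follow. $\Box$

### A.7. Proof of Lemma 6

*Feasibility.* Write $v=p/2+w$. By Lemma 5, $a\le w_e\le1/2-b$, so
$$a+\frac{p_e}2\le v_e\le1-b-\frac{1-p_e}2\le\frac34 .\tag{9}$$
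Each total $w(V_i)=\max\{ak_i,(1/2-b)K\}$ lies between $(1/2-b)K$ and $aL=qbK$. These two numbers differ by $\tau_0K/2\le\alpha/2$. The group totals of $p/2$ also differ by at most $\alpha/2$. Hence $v\in\mathcal P$.

*Two scalar inequalities.* For $s\in[0,1]$, let
$$D(s)=\frac{\mu+(\sigma+c)s}{1+cs}>0 .$$
Expanding with (4) shows that
$$D(s)=b+\frac s2-\frac{c(s-\kappa)^2}{2(1+cs)}\le b+\frac s2 .\tag{10}$$
The definitions of $a$, $\kappa$ and $\rho_0$ give $(a+s/2)(b+s/2)-\rho_0s=(s-\kappa)^2/4$. Together with (10), this yields
$$\Big(a+\frac s2\Big)D(s)-\rho_0s=\frac{(1-2ac)(s-\kappa)^2}{4(1+cs)}\ge0 .\tag{11}$$

*Factoring $v$.* Fix a coordinate and drop its index. Consider the intervals
$$[l,u]=\Big[\frac{\sigma p}{\mu+\sigma p},\ 1-\mu-\sigma(1-p)\Big],\qquad[l',u']=\Big[\theta(1+cp),\ \frac1{1+c(1-p)}\Big].$$
The first is the interval of Lemma 3(a) for the weights $(\mu,\sigma)$. The second is that of Lemma 3(b) for the weights $(\theta,\theta c)$. Both are non-empty, by Lemma 5 and the identity $(\theta+\theta c/2)^2=\theta$. By (9) and (10),
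$$uu'=1-D(1-p)\ge v>0 .$$
Define
$$x=\min\{u,\ v/l'\},\qquad r'=v/x,\qquad r=\max\{l,x\},\qquad y=x/r .$$
Then $r\in[l,u]$, $r'\in[l',u']$ and $0<x\le y\le1$. Moreover, $x=yr$ and $v=xr'$. We claim that
$$\theta\sigma y+\theta cx\ge\rho_0 .\tag{12}$$
If $x\ge l$, then $y=1$ and (12) follows from Lemma 5. If $x<l$, then $p>0$, $x=v/l'$ and $y=x/l$. In that case
$$\theta\sigma y+\theta cx=\frac{\theta x\,(\mu+\sigma p+cp)}p=\frac{vD(p)}p\ge\rho_0$$
by (9) and (11).

*Combining the passes.* Now regard $x,y,r,r'$ as vectors. Apply Lemma 3(b) to $z\mapsto F(xz)$ at the point $r'$, and Lemma 3(a) to $z\mapsto F(yz)$ at the point $r$. We obtain vectors $G'$ and $G''$ such that, for every $o=\mathbf 1_O$,
$$F(v)\ge\theta F(x)+\theta cF(xo)-\langle G',o-p\rangle,\qquad F(x)\ge\sigma F(yo)-\langle G'',o-p\rangle .$$
Let $G=G'+\theta G''$. By Lemma 4, Lemma 5 and (12),
$$\begin{aligned}F(v)+\langle G,o-p\rangle&\ge\theta\sigma F(yo)+\theta cF(xo)\\&\ge(\theta\sigma+\theta c)\phi_0+\sum_{e\in O}(\theta\sigma y_e+\theta cx_e)\phi_e\ \ge\ \rho_0f(O).\end{aligned}$$
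This is (3).

*Estimating $G$.* Each $G_e$ is a non-negative combination of four values of $\partial_eF$ at known points. The weights are known, and their sum is at most $\theta c+\theta\sigma\le1$. Each derivative has the unbiased estimate $f(R\cup\{e\})-f(R\setminus\{e\})$, where $R$ is sampled according to the evaluation point. So $8n$ queries give an estimate as required by Definition 1. $\Box$

### A.8. Proof of Lemma 7

*Learning.* Submodularity and non-negativity give $\max_Sf(S)\le U$. Each item $e$ lies in two sets $S,S'$ that have one item per group and satisfy $S\cap S'=\{e\}$. Both are feasible, so $f(\{e\})\le f(S)+f(S')\le2f(OPT)$. The empty set is feasible too. Thus $U\le3nf(OPT)$.

Let $o=\mathbf 1_{OPT}\in\mathcal P$ and $\eta=1/(U\sqrt T)$. Projection onto $\mathcal P$ does not increase the distance to $o$, so
$$\|p^{j+1}-o\|^2\le\|p^j-o\|^2-2\eta\langle\hat G^j,o-p^j\rangle+\eta^2nU^2 .$$
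Summing over $j$ and using $\|p^1-o\|^2\le n$ gives $\sum_j\langle\hat G^j,o-p^j\rangle\le nU\sqrt T$. Since $\mathbb E[\hat G^j\mid p^j]=G(p^j)$, averaging (3) over $j$ yields
$$\mathbb E[F(v)]\ge\beta f(OPT)-\frac{nU}{\sqrt T}\ge(\beta-\varepsilon)f(OPT).$$

*Padding.* The padded point is $v'=v+(\mathbf 1-v)r$ for a vector $r\ge0$. Since $\ell-v(V_i)<1$ and $k_i-v(V_i)\ge K/4$, every $r_e$ is at most $4/K$. Apply Lemma 3(a) to $z\mapsto F(v+(\mathbf 1-v)z)$ with $\sigma=0$ and $\mu=1-4/K$. Then $G=0$, so $F(v')\ge(1-4/K)F(v)$. As $v\in\mathcal P$, all group totals of $v'$ lie in $[\ell,\ell+\alpha]$.

*Rounding.* The shifts preserve the group totals, and by convexity they do not decrease $\mathbb E[F]$. The final independent rounding preserves $\mathbb E[F]$. It involves at most one coordinate per group, so each group count is the floor or ceiling of $v'(V_i)$. Since $\ell$ and $\ell+\alpha$ are integers, all counts lie in $[\ell,\ell+\alpha]$.

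The algorithm makes $O(nT)=O(n^5/\varepsilon^2)$ queries. $\Box$

### A.9. Proof of Theorem 3

Use Lemma 3(a) with $\sigma=(1+\tau)/4\le8/25$ and $\mu=2\sigma$. Then $(\mu+\sigma/2)^2\le\mu$, so its intervals $[l_e,u_e]$ are non-empty. Their endpoints satisfy
$$l_e=\frac{p_e}{2+p_e}\le\frac{p_e}2,\qquad u_e=1-3\sigma+\sigma p_e\le\frac12 .$$
For $p\in\mathcal P$, let $z=\min_ip(V_i)\le K$ and $s=(1-3\sigma)K+\sigma z$. Every group has $u(V_i)\ge s$ and
$$l(V_i)-s\le\frac{z+\alpha}2-(1-3\sigma)K-\sigma z\le\frac{K+\alpha}2-(1-2\sigma)K=\alpha .$$
On $V_i$, let $v$ be a convex combination of $l$ and $u$ with total $\max\{s,l(V_i)\}$. All these totals lie in $[s,s+\alpha]$, so $v\in\mathcal P$.

Lemma 3(a), applied to $F$ at $v$, gives (3) with $\beta=\sigma$. The vector $G$ is estimated as in A.7. Lemma 7 completes the proof. $\Box$

### A.10. Proof of Theorem 4

Let $v=p/2+\mathbf 1/4$. Every coordinate is at most $3/4$, and the group totals differ by at most $\alpha/2+(L-K)/4\le\alpha$. Take $\mu=1/4$ and $\sigma=1/2$ in Lemma 3(a). Then $(\mu+\sigma/2)^2=\mu$, and $v_e$ is the upper endpoint of the interval. This gives (3) with $\beta=1/2$, and $G$ is estimated as in A.7. Lemma 7 completes the proof. $\Box$
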